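\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Simpler Analysis of Total Variation Distance Estimation\\ in Autoregressive Models}
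\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Price, Tian, Xun and Zhu showed that the total variation (TV) distance between two length-$n$ autoregressive distributions can be estimated within $\eps$ from $O(\frac{n+n^2\sigma^2}{\eps^2}\log^2\frac1\eps)$ next-token queries of relative variance $\sigma^2$. They also showed that $\Omega(\frac{n(1\vee\sigma^2)}{\eps^2\log K})$ queries are necessary, where $K$ bounds the next-token support size. We give a short, self-contained proof of this theorem and of its versions for sample access and exact logit access. There are three main simplifications:
\begin{itemize}
\item For the \emph{upper bound}, we generate and score a sequence with the same noisy answers. The score is then an exact posterior mean, and Pinsker's inequality bounds its error.
\item For the \emph{$n/\eps^2$ lower bound}, we use an instance in which each query reads one biased coin.
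\item For the \emph{dependence on $K$ and $\sigma$}, we replace an imported minimax theorem, which rests on best polynomial approximation, by a contour shift of one explicit function.
\end{itemize}
\end{abstract}

\section{Introduction}

Two services running the same language model need not generate text from the same distribution, because kernels, batching and quantization all perturb the next-token probabilities. The total variation (TV) distance measures the effect: it is the largest change in the probability of any event. Price, Tian, Xun and Zhu \cite{PTXZ26} bounded, from above and below, the number of next-token queries needed to estimate this distance.

Their upper bound tracks how estimation errors pass through a product of $n$ factors and then through a ratio. Their lower bound combines a mutual information argument about hidden paths with a theorem of Jiao, Han and Weissman \cite{JHW18}, which is by far the deepest ingredient. This paper proves the same bounds without any of these three steps. We rely only on textbook probability, the basic inequalities for KL divergence, and Cauchy's theorem.

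\subsection{Our results}

Let $\pi,\mu$ be distributions on $\Sigma^n$ whose next-token distributions have support size at most $K$. The task is to estimate $\TV(\pi,\mu)$ within $\eps$ with probability $\frac9{10}$. The three theorems below are due to \cite{PTXZ26}, and Theorem~\ref{thm:noisy} is their most general result. As in that paper, the lower bounds take $\eps$ below a constant, and those of Theorems~\ref{thm:logit} and~\ref{thm:noisy} take $n$ at least a constant multiple of $\log\frac1\eps$.

\paragraph{Sample access.} Here a query names a prefix and receives one random next token.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:upper} and~\ref{thm:sample-lower}]\label{thm:sample}
With sample access, $O(\frac{n^2K}{\eps^2}\log^2\frac1\eps)$ queries suffice and $\Omega(\frac{nK}{\eps^2\log K})$ are necessary.
\end{theorem}

The difficulty in the lower bound is already present at $n=1$. One needs two priors on a token's probability that give different distances to uniform but nearly the same law for the token's Poisson count. The usual construction matches many moments. We observe that any probability concerning a Poisson count, viewed as a function of the \emph{square root} of the mean, is entire and bounded by $e^{2y^2}$ at height $y$. Such a function barely correlates with a fast oscillation. We may therefore take as priors the positive and negative parts of $\re\,[e^{\ii x}(1-\ii x)^{-4}]$, shifted and rescaled (Lemma~\ref{lem:priors}). The same two laws serve for every $\eps$ and all large $K$.

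\paragraph{Logit queries.} Here a query receives the exact next-token distribution.

\begin{theorem}[Informal, cf.\ Theorems~\ref{thm:logit-upper} and~\ref{thm:logit-lower}]\label{thm:logit}
With logit access, the query complexity is $\Theta(\frac n{\eps^2})$.
\end{theorem}

For the lower bound we let the two models disagree at each position with probability $p=\Theta(\frac1n)$. A query inspects one position, and estimating the distance amounts to finding $p$ within a factor $1\pm O(\eps)$. This takes $\Omega(\frac{n}{\eps^2})$ coin tosses.

\paragraph{Noisy logits.} Here a query receives an unbiased random estimate of the next-token distribution, with relative variance at most $\sigma^2\le K$.

\begin{theorem}[Informal, cf.\ Theorem~\ref{thm:upper} and Corollary~\ref{cor:noisy-lower}]\label{thm:noisy}
With noisy access, $O(\frac{n+n^2\sigma^2}{\eps^2}\log^2\frac1\eps)$ queries suffice and $\Omega(\frac{n(1\vee\sigma^2)}{\eps^2\log K})$ are necessary.
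\end{theorem}

The algorithm of \cite{PTXZ26} draws a sequence $X$ and then estimates $\frac{|\pi(X)-\mu(X)|}{\pi(X)+\mu(X)}$ from fresh queries. We make one change: the answers that generated $X$ are included in the estimate. Before taking absolute values, the estimate is now exactly the posterior mean of a sign recording which model produced $X$. Its mean squared error is therefore bounded by a KL divergence, which adds over tokens (Lemma~\ref{lem:posterior}). We keep the multilevel averaging of \cite{PTXZ26}. The lower bound follows from Theorems~\ref{thm:sample} and~\ref{thm:logit} by using about $\sigma^2$ tokens.

Table~\ref{tab:compare} compares the two proofs. The new one gives slightly more: the upper bound needs only the \emph{average} noise over prefixes (Remark~\ref{rem:average}), and $\log K$ improves to $\log(2+\sigma^2)$ in the lower bound. Sections~\ref{sec:prelim}--\ref{sec:noisy} contain the whole proof. Appendix~\ref{app:coins}, which is optional, shows that under sample access the multilevel step can also be replaced, by counting ties in a sequence of coin flips.

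\begin{table}[t]
\centering\small
\begin{tabular}{lp{6.1cm}p{5.2cm}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{PTXZ26}} & \textbf{This paper}\\
\midrule
Error of one score & $\chi^2$ of a product and stability of a ratio (their Lemmas 6--8) & Bayes' rule and Pinsker's inequality\\
Variance reduction & multilevel Monte Carlo & unchanged\\
$\Omega(n/\eps^2)$ & hidden paths, mutual information, truncated simulation & one coin per query\\
Dependence on $K$ & rare-escape embedding of \cite{JHW18} & same embedding, direct proof\\
Dependence on $\sigma$ & a batched noisy oracle & a smaller alphabet\\
\bottomrule
\end{tabular}
\caption{The steps in the proof of Theorem~\ref{thm:noisy}.}
\label{tab:compare}
\end{table}

\subsection{Related work}

\textbf{TV estimation from prefix queries.}
The only earlier proof of Theorems~\ref{thm:sample}--\ref{thm:noisy} that we know is in \cite{PTXZ26}, which improved the $\widetilde O(n^3|\Sigma|/\eps^5)$ bound of \cite{MKP25} for sample access. From \cite{PTXZ26} we take the oracle models, the mixture representation, the product of averaged answers, the use of multilevel Monte Carlo \cite{Hei01,Gil08}, the block index in the logit instance, and the rare-escape embedding. Estimating TV from exact probabilities goes back to \cite{CR14}.

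\textbf{Posterior means.}
Anand, Benford and Guo \cite{ABG26} use the posterior mean of a hidden sign to approximate the distance between explicitly given product distributions. Bounding the change in a conditional mean by conditional information is a known use of Pinsker's inequality \cite{Tao06,XR20}. Treating the noise of an unbiased likelihood estimate as part of the sample is the idea behind pseudo-marginal methods \cite{AR09}.

\textbf{Lower bounds on a finite domain.}
For distance estimation on $k$ points, Valiant and Valiant \cite{VV11} proved an $\Omega(k/\log k)$ bound at constant accuracy. The dependence on $\eps$ is due to \cite{JHW18}; see \cite{CJKL22} for tolerant testing. The last two works use the moment-matching framework of Wu and Yang \cite{WY16}. We keep its outer layer of independent random weights, normalization and Poissonization. Oscillating perturbations are classical in deconvolution \cite{Fan91}, and complex analysis has been applied to Poisson mixtures in, for example, \cite{PW19,TP23}. We have not seen the construction of Lemma~\ref{lem:priors} elsewhere.

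\section{Preliminaries}\label{sec:prelim}

This section sets up the problem and records two standard properties of TV distance.

\subsection{Notation}

We write $\calP(\Omega)$ for the distributions on $\Omega$, and $\Sigma$ for a finite alphabet. For $\pi\in\calP(\Sigma^n)$ and a prefix $s\in\Sigma^{<n}$, let $\pi(s)$ be the probability that a sample begins with $s$, and let $\pi_s\in\calP(\Sigma)$ be the law of the next token. All $\pi_s$ and $\mu_s$ have support size at most $K\le|\Sigma|$. Logarithms are natural unless a base is shown. We use the chain rule for KL divergence and the inequalities
\begin{equation}\label{eq:pinsker}
2\,\TV(p,q)^2\;\le\;\KL(p\|q)\;\le\;\chi^2(p\|q),
\end{equation}
of which the first is Pinsker's \cite[Chapter 2]{Tsy09}.

\subsection{Oracle definitions}

\begin{definition}[Prefix oracles, \cite{PTXZ26}]
Given a prefix $s$, the \emph{logit oracle} for $\pi$ returns $\pi_s$, and the \emph{sampler oracle} returns a token drawn from $\pi_s$. A \emph{noisy oracle with relative variance $\sigma^2$} returns a random $\widehat p\in\calP(\Sigma)$ with
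\[
\E\,\widehat p=\pi_s,\qquad
\E\,\chi^2(\widehat p\,\|\,\pi_s)=\sum_{a:\,\pi_s(a)>0}\frac{\Var[\widehat p(a)]}{\pi_s(a)}\le\sigma^2 .
\]
Each answer is a fresh draw from a law that depends only on the oracle and on $s$.
\end{definition}

If $\pi(s)=0$, the oracle returns a symbol $\bot$. Our algorithms read $\bot$ as the point mass on a fixed token, and we define $\pi_s$ to be that point mass.

The logit oracle is a noisy oracle with $\sigma=0$. A sampled token, viewed as a point mass, is a noisy answer of relative variance $\sum_{a:\pi_s(a)>0}(1-\pi_s(a))\le K-1$. Conversely, drawing a token from a noisy answer simulates the sampler. This is why \cite{PTXZ26} restricts attention to $\sigma^2\le K$.

\begin{problem}[TV estimation]\label{prob}
Given $\eps,\delta\in(0,\frac12)$ and oracles for $\pi$ and $\mu$, output a number that is within $\eps$ of $\TV(\pi,\mu)$ with probability at least $1-\delta$.
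\end{problem}

We count queries in the worst case. Lower bounds are stated for $\delta=\frac13$; taking medians extends them to every constant $\delta<\frac12$.

\subsection{Properties of TV distance}

Let $B\in\{\pm1\}$ be uniform. Draw $X\sim\pi$ if $B=1$, and $X\sim\mu$ otherwise. Then $X\sim\frac{\pi+\mu}2$, so
\begin{equation}\label{eq:Z}
Z:=\E[B\mid X]=\frac{\pi(X)-\mu(X)}{\pi(X)+\mu(X)}
\qquad\text{satisfies}\qquad \E|Z|=\TV(\pi,\mu).
\end{equation}
The upper bounds start from this identity. The lower bounds use Le Cam's method in the following form.

\begin{lemma}\label{lem:lecam}
Let $d_1-d_0\ge4\eps$. For $b\in\{0,1\}$, let $I_b$ be a random instance with $|\TV(\pi,\mu)-d_b|<\eps$ with probability at least $0.95$. Suppose an algorithm solves Problem~\ref{prob} with $T$ queries and $\delta=\frac13$.
\begin{enumerate}
\item[(a)] Its output laws on $I_0$ and $I_1$ are at TV distance at least $\frac15$.
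\item[(b)] Suppose also that a simulator, not told $b$, can answer the queries to $I_b$ using at most one fresh draw from a distribution $\rho_b$ per query. Then $T\cdot\chi^2(\rho_0\|\rho_1)\ge\frac2{25}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $I_b$ the output lies in $(d_b-2\eps,d_b+2\eps)$ with probability at least $\frac23-\frac1{20}>\frac35$. These two intervals are disjoint, which gives (a). In (b) the output is a randomized function of $T$ draws from $\rho_b$. So (a) and \eqref{eq:pinsker} give $\frac2{25}\le\KL(\rho_0^{\otimes T}\|\rho_1^{\otimes T})\le T\chi^2(\rho_0\|\rho_1)$.
\end{proof}

\section{TV Estimation via Prefix Logit Queries}\label{sec:logit}

We first prove Theorem~\ref{thm:logit}. Its lower bound also supplies the term $n/\eps^2$ in Theorem~\ref{thm:noisy}.

\subsection{Posterior mean estimator}

\begin{theorem}\label{thm:logit-upper}
Problem~\ref{prob} can be solved with $O(\frac n{\eps^2}\log\frac1\delta)$ logit queries.
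\end{theorem}

\begin{proof}
With $2n$ queries we can draw $X$ and compute $|Z|\in[0,1]$. By \eqref{eq:Z} and Hoeffding's inequality, it suffices to average $O(\frac1{\eps^2}\log\frac1\delta)$ independent copies.
\end{proof}

\subsection{Lower bound}

\textbf{Hard instance construction.}
Use the tokens $\{0,1\}$, let $t=\lfloor n/2\rfloor$, and fix $p\in(0,1)$. \emph{Mark} each pair $(u,j)\in\{0,1\}^{n-t}\times[t]$ independently with probability $p$. Both models emit a uniform block index $u\in\{0,1\}^{n-t}$, followed by $t$ bits that are independent given $u$. Under $\pi$, all these bits are $\Bern(\frac16)$. Under $\mu$, the $j$th is $\Bern(\frac56)$ if $(u,j)$ is marked, and $\Bern(\frac16)$ otherwise.

\begin{theorem}\label{thm:logit-lower}
If $\eps<\frac18$ and $n\ge6\log_2\frac1\eps$, then Problem~\ref{prob} requires $\Omega(\frac n{\eps^2})$ logit queries.
\end{theorem}

\begin{proof}
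Given $u$, the distance between the models is $g(J_u)$, where $J_u$ counts the marks in block $u$ and
\[
g(j)=\TV\bigl(\Bern(\tfrac16)^{\otimes j},\Bern(\tfrac56)^{\otimes j}\bigr).
\]
The function $g$ is nondecreasing, with $g(0)=0$ and $g(1)=\frac23$. Thus $\TV(\pi,\mu)$ is the average of $2^{n-t}\ge\eps^{-3}$ independent variables $g(J_u)\in[0,1]$. By Chebyshev's inequality, it deviates from its mean by $\eps$ or more with probability at most $\eps/4<0.05$.

Define $p_0<p_1$ by $(1-p_0)^t=\frac12+3\eps$ and $(1-p_1)^t=\frac12-3\eps$, and let $d_b$ be the mean distance when $p=p_b$. Couple the two markings monotonically. With probability $6\eps$ a block has no mark under $p_0$ but has a mark under $p_1$, so $d_1-d_0\ge\frac23\cdot6\eps=4\eps$.

Each answer depends on at most one mark, which can be drawn when first needed. So Lemma~\ref{lem:lecam}(b) applies with $\rho_b=\Bern(p_b)$. The map $y\mapsto y^{1/t}$ is $\frac8t$-Lipschitz on $[\frac18,1]$, so $p_1-p_0\le48\eps/t$. Also $tp_1\ge1-(1-p_1)^t\ge\frac12$ and $1-p_1\ge\frac18$. Hence
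\[
\chi^2(\rho_0\|\rho_1)=\frac{(p_1-p_0)^2}{p_1(1-p_1)}=O\Bigl(\frac{\eps^2}{n}\Bigr).\qedhere
\]
\end{proof}

\section{TV Estimation via Noisy Prefix Distribution Queries}\label{sec:noisy}

We now prove Theorems~\ref{thm:sample} and~\ref{thm:noisy}. Section~\ref{ssec:est} approximates $Z$ from noisy answers, Section~\ref{ssec:mlmc} averages the approximations, and Section~\ref{ssec:lower} proves the lower bounds.

\subsection{Estimator construction}\label{ssec:est}

Imagine that each oracle has prepared an infinite list of independent answers at every prefix. Let $\hpi^r$ be the distribution on $\Sigma^n$ whose next-token law $\hpi^r_s$ is the average of the first $r$ answers of the $\pi$-oracle at $s$. Define $\hmu^r$ in the same way. Draw a uniform sign $B$, draw $X\sim\hpi^1$ if $B=1$ and $X\sim\hmu^1$ otherwise, and set
\[
Z_r:=\frac{\hpi^r(X)-\hmu^r(X)}{\hpi^r(X)+\hmu^r(X)} .
\]
The denominator is positive, because the answers that generated $X$ are included in the averages. Only answers at prefixes of $X$ are ever read, so sampling $(Z_1,\dots,Z_r)$ costs $2nr$ queries.

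\begin{lemma}\label{lem:posterior}
The pair $(B,X)$ has the same law as in \eqref{eq:Z}, and $\E(Z_r-Z)^2\le 2n\sigma^2/r$ for all $r\ge1$.
\end{lemma}

\begin{proof}
Let $W=(\hpi^r_s,\hmu^r_s)_s$ be the table of averages. The lists are independent of one another, also given $W$. By symmetry, the first answer in a list has conditional mean equal to that list's entry in $W$. Multiplying along a sequence $x$ gives
\[
\E\,\hpi^1(x)=\pi(x),\qquad \E[\hpi^1(x)\mid W]=\hpi^r(x),
\]
and likewise for $\mu$. So the law $\nu$ of $(B,X)$ is the one in \eqref{eq:Z}, and its conditional law $\nu_W$ given $W$ has the same form with $\hpi^r,\hmu^r$ in place of $\pi,\mu$. In particular,
\[
Z=\E[B\mid X],\qquad Z_r=\E[B\mid X,W].
\]
Two laws on $\{\pm1\}$ with means $Z_r$ and $Z$ are at TV distance $\frac12|Z_r-Z|$. Apply Pinsker's inequality to these two posteriors. Then apply the chain rule twice, once revealing $X$ first and once revealing $B$ first:
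\[
\E[(Z_r-Z)^2\mid W]\;\le\;2\,\KL(\nu_W\|\nu)\;=\;\KL(\hpi^r\|\pi)+\KL(\hmu^r\|\mu).
\]
The prefix probability $\hpi^r(s)$ has mean $\pi(s)$ and is independent of $\hpi^r_s$. Averaging $r$ answers divides their variance by $r$. So the chain rule over tokens and \eqref{eq:pinsker} give
\begin{equation}\label{eq:chain}
\E\,\KL(\hpi^r\|\pi)=\sum_{s\in\Sigma^{<n}}\pi(s)\,\E\,\KL(\hpi^r_s\|\pi_s)\le\sum_{s\in\Sigma^{<n}}\pi(s)\,\frac{\sigma^2}r=\frac{n\sigma^2}r .
\end{equation}
The same bound holds for $\mu$.
\end{proof}

\subsection{Variance reduction}\label{ssec:mlmc}

As in \cite{PTXZ26}, we halve the number of sequences each time we double $r$.

\begin{theorem}\label{thm:upper}
Problem~\ref{prob} can be solved with $O(\frac{n+n^2\sigma^2}{\eps^2}\log^2\frac1\eps\log\frac1\delta)$ queries to noisy oracles with relative variance $\sigma^2$. In particular, $O(\frac{n^2K}{\eps^2}\log^2\frac1\eps\log\frac1\delta)$ sampler queries suffice.
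\end{theorem}

\begin{proof}
Let $r_\ell=2^\ell(1+\lfloor2n\sigma^2\rfloor)$, so that $\E(Z_{r_\ell}-Z)^2\le2^{-\ell}$ by Lemma~\ref{lem:posterior}. Put $D_0=|Z_{r_0}|$ and $D_\ell=|Z_{r_\ell}|-|Z_{r_{\ell-1}}|$ for $\ell\ge1$. Then $\E D_\ell^2\le6\cdot2^{-\ell}$ for all $\ell\ge0$. Let $L=\lceil\log_2(70/\eps^2)\rceil$ and, with all copies independent, output
\[
\widehat d=\sum_{\ell=0}^L\Bigl(\text{average of $(L+1)2^{L-\ell}$ copies of $D_\ell$}\Bigr).
\]
The mean of $\widehat d$ telescopes to $\E|Z_{r_L}|$, which is within $2^{-L/2}$ of $\E|Z|=\TV(\pi,\mu)$. Its variance is at most $6\cdot2^{-L}$. So its mean squared error is at most $7\cdot2^{-L}\le\eps^2/10$, and it is $\eps$-accurate with probability at least $\frac9{10}$. A copy of $D_\ell$ costs $2nr_\ell$ queries, for a total of $2nr_0(L+1)^22^L$. Finally, take the median of $O(\log\frac1\delta)$ runs.
\end{proof}

\begin{remark}[Average noise]\label{rem:average}
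The noise bound enters only in \eqref{eq:chain}. Theorem~\ref{thm:upper} therefore holds whenever $\sigma^2$ bounds each oracle's relative variance on average over a uniformly chosen prefix of a sequence drawn from its own model. In the measurements of \cite[Appendix B.3]{PTXZ26}, the worst prefix has about $100$ times the average relative variance.
\end{remark}

\subsection{Lower bound}\label{ssec:lower}

The next lemma replaces moment matching. For a random variable $\Lambda\ge0$, we write $\Poi(\Lambda)$ for the law of a count that is Poisson with mean $\Lambda$ given $\Lambda$.

\begin{lemma}\label{lem:priors}
There are a constant $C$ and symmetric random variables $U_0,U_1$, with densities and finite variances, such that $\E|U_0|<\E|U_1|$ and, for all $\lambda,\eta>0$,
\[
\TV\Bigl(\Poi\bigl(\lambda(1+\eta U_0)^2\bigr),\;\Poi\bigl(\lambda(1+\eta U_1)^2\bigr)\Bigr)\le C\,e^{-1/(8\lambda\eta^2)} .
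\]
\end{lemma}

\begin{proof}
Let $H(z)=e^{\ii z}(1-\ii z)^{-4}$. For $z=x+\ii y$ with $y\ge0$, this function is analytic and satisfies $|H(z)|\le e^{-y}(1+|z|^2)^{-2}$. Suppose that $F$ is entire and $|F(x+\ii y)|\le e^{vy^2}$ for some $v>0$. Moving the line of integration up to $y=\frac1{2v}$ gives
\begin{equation}\label{eq:shift}
\Bigl|\int_\R F(x)H(x)\dd x\Bigr|\le e^{vy^2-y}\int_\R\frac{\mathrm{d}x}{(1+x^2)^2}\le2e^{-1/(4v)} .
\end{equation}
Taking $F=1$ and $v\to0$ shows that $\int_\R H=0$. So on the real line, the positive and negative parts of $\re H$ have the same mass $A$, and $A>0$ since $H(0)=1$. Divide them by $A$ to get the densities of $U_0$ and $U_1$, respectively. These densities are $O(x^{-4})$, and they are even because $H(-x)=\overline{H(x)}$.

To compare the absolute moments, rotate the positive real axis onto the positive imaginary axis. The arc at infinity contributes nothing since $|zH(z)|\le|z|^{-3}$, so
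\[
\E|U_0|-\E|U_1|=\frac2A\re\int_0^\infty xH(x)\dd x=-\frac2A\int_0^\infty\frac{ye^{-y}}{(1+y)^4}\dd y<0 .
\]
To compare the counts, fix a set $S$ of nonnegative integers and let
\[
F(z)=e^{-\zeta}\sum_{j\in S}\frac{\zeta^j}{j!},\qquad\text{where }\zeta=\lambda(1+\eta z)^2 .
\]
Then $F$ is entire and $|F(x+\ii y)|\le e^{|\zeta|-\re\zeta}=e^{2\lambda\eta^2y^2}$. The two probabilities of $S$ differ by $\E F(U_0)-\E F(U_1)=\frac1A\re\int_\R FH$. Now \eqref{eq:shift} with $v=2\lambda\eta^2$ gives the claim with $C=2/A$.
\end{proof}

\textbf{Hard instance construction.}
We use the rare-escape embedding of \cite{PTXZ26}. Let $k=K-1$, let $P\in\calP([k])$ have full support, and let $Q$ be uniform on $[k]$. At an all-zero prefix, $\pi$ emits $0$ with probability $1-\frac1n$ and otherwise emits a draw from $P$. After a nonzero token it emits only zeros. Define $\mu$ from $Q$ in the same way. The escape time has the same law in both models and is independent of the token drawn, so
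\[
\TV(\pi,\mu)=\alpha\,\TV(P,Q),\qquad\alpha=1-(1-\tfrac1n)^n\in[\tfrac12,1].
\]
A sampler query consumes one draw from $P$ with probability at most $\frac1n$, and is otherwise answered without reference to $P$.

\begin{theorem}\label{thm:sample-lower}
There is a constant $c_0\in(0,\frac18)$ such that, for all $K\ge3$, $n\ge1$ and $\eps<c_0$, Problem~\ref{prob} requires $\Omega(\frac{nK}{\eps^2\log K})$ sampler queries.
\end{theorem}

\begin{proof}
First use only two nonzero tokens, with $P_b=(\frac12+\frac{4b\eps}\alpha,\frac12-\frac{4b\eps}\alpha)$ for $b\in\{0,1\}$. The two instances have distances $0$ and $4\eps$. Their next-token laws at an all-zero prefix have $\chi^2$ divergence $O(\eps^2/n)$, so Lemma~\ref{lem:lecam}(b) gives the bound $\Omega(n/\eps^2)$. We may therefore assume that $k$ exceeds a large absolute constant.

Let $\gamma=\E|U_1|-\E|U_0|$, and set
\[
\eta=\frac{4\eps}{\alpha\gamma},\qquad \lambda=\frac1{16\eta^2\log k},\qquad d_b=\alpha\eta\,\E|U_b| ,
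\]
so that $d_1-d_0=4\eps$. To define $I_b$, draw independent copies $u_1,\dots,u_k$ of $U_b$, and let $P(a)$ be proportional to $w_a=(1+\eta u_a)^2$.

\emph{The distances are separated.} Write $\avg{\cdot}$ for the average over $a\in[k]$, so that $2\,\TV(P,Q)=\avg{|w/\avg w-1|}$. Replacing $w/\avg w$ by $w$ changes this by at most $|\avg w-1|$. Since $w-1=2\eta u+\eta^2u^2$, we get
\[
\Bigl|\frac{\TV(P,Q)}\eta-\avg{|u|}\Bigr|\le|\avg u|+\eta\avg{u^2}.
\]
As $k\to\infty$, the averages $\avg{|u|},\avg u,\avg{u^2}$ converge in probability to $\E|U_b|,0,\E U_b^2$, and the laws of $U_0,U_1$ depend on no parameter. So for large $k$ and small $c_0$, with probability at least $0.99$ we have both $\avg w\ge\frac12$ and $|\TV(P,Q)/\eta-\E|U_b||<\gamma/4$. The latter says that $|\TV(\pi,\mu)-d_b|<\eps$.

\emph{The outputs are close.} Given $w$, list the first $N$ draws from $P$, where $N\sim\Poi(\lambda k\avg w)$ is independent of the draws. The token counts in this list are independent $\Poi(\lambda w_a)$ variables, and given the counts the order is uniformly random. The $w_a$ are independent, so by Lemma~\ref{lem:priors} the laws of the list under $I_0$ and $I_1$ are at distance at most $k\cdot Ck^{-2}=C/k$.

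Suppose an algorithm makes $T\le n\lambda k/400$ queries. By Markov's inequality, it consumes more than $\lambda k/4$ draws with probability at most $0.01$. By Chebyshev's inequality on the event $\avg w\ge\frac12$, we have $N<\lambda k/4$ with probability at most $0.01+\frac8{\lambda k}\le0.02$; here we used $\eta\le1$ and that $k$ is large. So with probability at least $0.97$ the list suffices to answer every query. The two output laws are therefore at distance at most $0.06+C/k<\frac15$. By Lemma~\ref{lem:lecam}(a), a correct algorithm must have $T>n\lambda k/400=\Omega(\frac{nK}{\eps^2\log K})$.
\end{proof}

\begin{corollary}\label{cor:noisy-lower}
Let $K\ge2$, $\sigma^2\le K$, $\eps<c_0$ and $n\ge6\log_2\frac1\eps$. With noisy oracles of relative variance $\sigma^2$, Problem~\ref{prob} requires $\Omega\bigl(\frac{n(1\vee\sigma^2)}{\eps^2\log(2+\sigma^2)}\bigr)$ queries, and hence $\Omega\bigl(\frac{n(1\vee\sigma^2)}{\eps^2\log K}\bigr)$ queries.
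\end{corollary}

\begin{proof}
If $\sigma^2<3$, apply Theorem~\ref{thm:logit-lower}, since logit oracles are valid noisy oracles. Otherwise apply Theorem~\ref{thm:sample-lower} with support size $\lfloor\sigma^2\rfloor\le K$, for which samplers have relative variance at most $\sigma^2$.
\end{proof}

\section{Conclusion}

TV distance has no chain rule, but the error of a posterior mean is controlled by KL divergence, which does. Generating and scoring a sequence with the same answers is enough to use this fact. The lower bounds need only a rare coin and one oscillating density. We have not narrowed the factor of $n$ between the upper and lower bounds for sample and noisy access, which \cite{PTXZ26} poses as an open question.

\begin{thebibliography}{PTXZ26}\small

\bibitem[ABG26]{ABG26} K.~Anand, A.~Benford, and H.~Guo. Linear time approximation of the TV distance between product distributions. arXiv:2607.27088, 2026.

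\bibitem[AR09]{AR09} C.~Andrieu and G.~O. Roberts. The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Annals of Statistics}, 37(2), 2009.

\bibitem[CJKL22]{CJKL22} C.~L. Canonne, A.~Jain, G.~Kamath, and J.~Li. The price of tolerance in distribution testing. In \emph{COLT}, 2022. arXiv:2106.13414.

\bibitem[CR14]{CR14} C.~L. Canonne and R.~Rubinfeld. Testing probability distributions underlying aggregated data. In \emph{ICALP}, 2014.

\bibitem[Fan91]{Fan91} J.~Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Annals of Statistics}, 19(3), 1991.

\bibitem[Gil08]{Gil08} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Operations Research}, 56(3), 2008.

\bibitem[Hei01]{Hei01} S.~Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, 2001.

\bibitem[JHW18]{JHW18} J.~Jiao, Y.~Han, and T.~Weissman. Minimax estimation of the $L_1$ distance. \emph{IEEE Transactions on Information Theory}, 64(10), 2018. arXiv:1705.00807.

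\bibitem[MKP25]{MKP25} K.~S. Meel, G.~Kumar, and Y.~Pote. Distance estimation for high-dimensional discrete distributions. In \emph{AISTATS}, 2025.

\bibitem[PTXZ26]{PTXZ26} E.~Price, K.~Tian, Z.~Xun, and Y.~Zhu. Total variation distance estimation in autoregressive models. arXiv:2607.19510, 2026.

\bibitem[PW19]{PW19} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

\bibitem[RG15]{RG15} C.-H. Rhee and P.~W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.

\bibitem[SG25]{SG25} T.~Stumpf-F\'etizon and F.~B. Gon\c{c}alves. Scalable Bernoulli factory MCMC for intractable marginalised posteriors. arXiv:2505.05438, 2025 (revised 2026).

\bibitem[Tao06]{Tao06} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contributions to Discrete Mathematics}, 1(1), 2006.

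\bibitem[TP23]{TP23} A.~Teh and Y.~Polyanskiy. Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735, 2023.

\bibitem[Tsy09]{Tsy09} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[VV11]{VV11} G.~Valiant and P.~Valiant. The power of linear estimators. In \emph{FOCS}, 2011.

\bibitem[WY16]{WY16} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Transactions on Information Theory}, 62(6), 2016.

\bibitem[XR20]{XR20} A.~Xu and M.~Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.

\end{thebibliography}

\appendix
\section{Sample access by counting ties}\label{app:coins}

This appendix gives a separate proof of the upper bound in Theorem~\ref{thm:sample} that never estimates a token probability. Given $X\sim\frac{\pi+\mu}2$, we flip a $\pm1$ coin of mean exactly $Z$ a random number of times and count the ties. The coin is the cascading two-coin algorithm of Stumpf-F\'etizon and Gon\c{c}alves \cite{SG25}, who also analyze its cost in their setting. Random truncation of a series is a standard device; see \cite{RG15}.

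\begin{lemma}\label{lem:coin}
Given $X$, sampler queries can produce a sign with conditional mean $Z$. The expected number of queries, averaged over $X$, is at most $8Kn^2$.
\end{lemma}

\begin{proof}
For a prefix $s$ and a continuation $y$, let $p$ and $q$ be the products of the next-token probabilities along $y$ under $\pi$ and $\mu$. When $w:=p+q>0$, we produce a sign equal to $1$ with probability $p/w$, at an expected cost that we denote by $c$.

If $y$ is one token, draw a uniform sign and query the corresponding sampler at $s$. Repeat until the answer is $y$, and return the last sign. Here $wc=2$.

Otherwise split $y$ into halves $y',y''$, whose lengths differ by at most one, and use primes for their quantities. Flip the coins for $(s,y')$ and $(sy',y'')$ until they agree, and return the common value. The odds multiply, as required. A round succeeds with probability $w/(w'w'')$, so $wc=w'w''(c'+c'')$.

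Let $S_j$ be the largest value of $\sum_y wc$ over all prefixes $s$ and lengths at most $2^j$, where $y$ ranges over the continuations of that length with $w>0$. Then $S_0\le4K$. Since $\sum_{y'}w'=2$, and $\sum_{y''}w''=2$ for each $y'$, the recursion gives $S_j\le4S_{j-1}$. For empty $s$ and $y=X$, the average cost is $\frac12\sum_y wc\le2K\cdot4^{\lceil\log_2n\rceil}\le8Kn^2$.
\end{proof}

\begin{proof}[Second proof of the upper bound in Theorem~\ref{thm:sample}]
Let $R=\lceil16/\eps^2\rceil$. Independently of $X$, draw $J\in[R]$ with $\Pr[J\ge j]=\frac1{2j-1}$ for $j\le R$, so that $\E J=O(\log\frac1\eps)$. Flip the coin $2J$ times, and let $Y$ count the flips after which the running sum is zero.

Given $X$, a sum of $2j$ flips is zero with probability $\tau_j=\binom{2j}j(\frac{1-Z^2}4)^j\le(j+1)^{-1/2}$. The law of $J$ and the binomial series for $\sqrt{1-(1-Z^2)}$ give
\[
\E[Y\mid X]=\sum_{j=1}^R\frac{\tau_j}{2j-1},\qquad 1-|Z|=\sum_{j=1}^\infty\frac{\tau_j}{2j-1}.
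\]
So $1-Y$ estimates $\TV(\pi,\mu)$ with bias at most $\sum_{j>R}j^{-3/2}\le\eps/2$. The walk starts afresh at each tie, so
\[
\E[Y^2\mid X,J]\le2\sum_{1\le i\le j\le J}\tau_i\tau_{j-i}\le2(2\sqrt J)^2=8J .
\]
By Chebyshev's inequality, the average of $O(\E J/\eps^2)$ independent copies of $1-Y$ is $\eps$-accurate with probability at least $0.95$. By Lemma~\ref{lem:coin}, each copy costs at most $n+16Kn^2\,\E J$ queries in expectation. Stopping at $20$ times the resulting bound on the expected total gives success probability at least $0.9$ with $O(\frac{n^2K}{\eps^2}\log^2\frac1\eps)$ queries.
\end{proof}

\end{document}
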